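# Exact Regret Exponents for Quantile Bayesian Risk MDPs on General State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In online reinforcement learning, a quantile Bayesian risk-aware Markov decision process (BR-MDP) explores by raising the posterior quantile in its Bellman backup. Song, Wang, and Zhou (2026) proved $\widetilde O(\sqrt T)$ Bayesian regret for such a method in tabular models and left the extension to continuous state spaces open. We determine how far this extension can go when the transition kernel is affine in a $d$-dimensional parameter. With $A$ actions, discount factor $\gamma$, and quantile level about $1-k^{-\beta}$ at the $k$th update, the worst-case Bayesian regret is $T^{\max\{1/2,\,1-\beta\kappa\}}$ up to logarithmic factors, where
$$\kappa=1-\chi\Big(1-\frac{2}{d-1}-\frac{\ln(1/\gamma)}{\ln A}\Big)_+ .$$
Here $\chi=0$ for Dirichlet-type priors on a polytope, $\chi=\frac{d-1}{d+1}$ for log-concave priors, and $\chi=1$ for arbitrary priors. Each lower bound holds on one fixed model, for all schedules and all large horizons. At the original rate $\beta=1/2$, the $\sqrt T$ guarantee always extends to the uniform prior on a cube. It fails for the uniform prior on a ball exactly when $\gamma A^{(d-3)/(d-1)}>1$. Regret against the robust benchmark remains $\widetilde O(\sqrt T)$ in every case.

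## 1 Introduction

In online reinforcement learning (RL), an agent learns about an action only by trying it. An agent that guards against epistemic uncertainty must therefore relax its caution over time, or it may never collect the data that would correct its policy. How quickly it must do so is a basic design question.

The quantile BR-MDP makes this question concrete. Its Bellman backup replaces the unknown expected next-state value by a posterior quantile, so the quantile level sets the agent's attitude toward uncertainty. The AQ-BRMDP algorithm of Song, Wang, and Zhou (2026) lets the distance from this level to one shrink like $k^{-1/2}$ at the $k$th update, up to a logarithm and state–action weights. In tabular models with independent Dirichlet priors, they prove $\widetilde O(\sqrt T)$ Bayesian regret against both the true optimal value and a robust optimal value. They also implement a continuous-state version with a parametric posterior, and they list guarantees for continuous spaces as an open direction.

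Their proof obtains optimism from a union bound over state–action pairs, which is unavailable when there are infinitely many states. One might expect the parameter dimension to replace the number of states and the rate in $T$ to stay the same. We show that this is false in general. Even under a correctly specified prior with exact inference, each action can be unlikely to beat a known safe action while some action almost surely does. A quantile backup examines the actions one at a time and rejects all of them.

Three quantities limit this effect. The dimension limits how many actions can each be best by a given margin. The discount factor charges for the steps needed to select one of many alternatives with only $A$ actions. The shape of the prior limits how much mass lies near its exposed boundary. Put
$$\omega:=\frac{2}{d-1},\qquad \lambda:=\frac{\ln(1/\gamma)}{\ln A},\qquad \sigma:=(1-\omega-\lambda)_+,\qquad \kappa:=1-\chi\sigma, \tag{1}$$
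where $\chi$ is $0$, $\frac{d-1}{d+1}$, or $1$ for the polyhedral, log-concave, or arbitrary priors defined in Section 2. Our contributions are the following.

1. For each class of priors, we construct one model on which every schedule with $1-\alpha_k\approx k^{-\beta}$ has Bayesian regret $\widetilde\Omega(T^{\max\{1/2,1-\beta\kappa\}})$. The hard priors are uniform on a cube, a ball, and a sphere.

2. We prove matching upper bounds on every Borel state space. Hence $\beta\ge1/(2\kappa)$ is necessary and sufficient for $\widetilde O(\sqrt T)$ regret. In particular, the rate $\beta=1/2$ suffices for a shared parameter with a uniform Dirichlet prior.

3. We show that the robustness guarantees suffer no such loss. A lower-tail level $\epsilon$ overestimates a policy's value by $O(\epsilon)$ in expectation, and the robust regret is $\widetilde O(\sqrt T)$, under every prior.

### 1.1 Related Work

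BR-MDPs were developed by Lin et al. (2022) and Wang and Zhou (2023). The quantile Bellman operator was studied for offline RL by Lobo et al. (2023), and for online RL by Tiapkin et al. (2022) and Song et al. (2026). These analyses are tabular and use union bounds over states. The closest lower bound is Proposition 3 of Song et al., where a fixed lower-tail level keeps the agent on an uninformative safe action. Banihashem et al. (2023) study related learning failures in two-armed bandits. Our construction uses the same kind of trap, but sustains it under levels that tend to one polynomially fast.

Posterior quantiles were introduced as bandit indices by Kaufmann et al. (2012). For linear bandits, Atsidakou et al. (2023) treat Gaussian priors and finitely many actions. Huang et al. (2024) obtain $\widetilde O(\sqrt T)$ regret at a constant level by using an inflated surrogate posterior. Our results concern the exact posterior. Confidence-set algorithms attain $\sqrt T$ rates in linear mixture MDPs (Ayoub et al. 2020, Zhou et al. 2021). Our estimation lemma uses their regression, the confidence ellipsoid of Abbasi-Yadkori et al. (2011), and the idea of inserting frequentist confidence sets into a Bayesian analysis (Russo and Van Roy 2014).

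Finally, the parameters that exceed some directional quantile form the *wet part* of the posterior. Bárány and Larman (1988) bounded its volume for convex bodies and polytopes, and Bárány et al. (2019) studied it for general measures. Lemma 1(ii) below is known: Pafis (2026, Theorem 5.3) derives it from the Bárány–Larman bound by integrating over level sets. We include a proof for completeness. Lemma 1(i) combines the packing argument of Dudley (1974) and Bronshtein and Ivanov (1975) with a sampling step in the spirit of the star number of Hanneke and Yang (2015). Lemma 1(iii) uses Macbeath's (1952) reflection and the analytic-center normalization of interior-point methods (Nesterov and Nemirovskii 1994). Lemma 2 adapts the proof by Blum and Kalai (1999) of Cover's (1991) universal portfolio bound.

## 2 Bayesian Risk-Aware MDPs with a Shared Parameter

### 2.1 Model

**Unknown Environment.** The state space $\mathcal S$ is a Borel space and the action set $\mathcal A$ has $A\ge2$ elements. The measurable reward $r:\mathcal S\times\mathcal A\to[0,1]$, the discount factor $\gamma\in(0,1)$, and the initial state are known. Write $H:=1/(1-\gamma)$ and $z=(s,a)$.

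Let $\Theta\subset\mathbb R^d$, $d\ge2$, be a convex body. For $\theta\in\Theta$, the kernel $P_\theta(\cdot\mid z)$ has a measurable density $p_\theta(s'\mid z)\ge0$ with respect to a fixed reference kernel, and this density is affine in $\theta$. This is the linear mixture model. It includes every system $s'=F(s,a,\xi)$ whose noise $\xi$ takes $d+1$ values with unknown probabilities. We write $V^\pi_\theta$, $V^*_\theta$, and $\pi^*_\theta$ for the values and an optimal policy under $P_\theta$. Policies are stationary and deterministic, and ties are broken by a fixed order.

Let $\mathbb B$ be the unit ball. An affine reparametrization changes neither the algorithm nor its regret, so for upper bounds John's theorem lets us assume $d^{-1}\mathbb B\subset\Theta\subset\mathbb B$. For every measurable $V:\mathcal S\to[0,H]$, the expected next-state value then has the form
$$P_\theta V(z)=P_0V(z)+dH\,\theta^\top x_V(z),\qquad \|x_V(z)\|\le1. \tag{2}$$

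**Bayesian Modeling.** The true parameter $\theta^c$ is drawn from a known prior on $\Theta$. We consider three nested classes.

- *Polyhedral priors* ($\chi=0$). Here $\Theta$ is a polytope with $n_F$ facets, and the density is proportional to a finite product of affine functions that are nonnegative on $\Theta$. Examples are uniform priors on polytopes and products of Dirichlet priors with integer parameters.
- *Log-concave priors* ($\chi=\frac{d-1}{d+1}$). The prior has a log-concave density.
- *Arbitrary priors* ($\chi=1$).

Each observation multiplies the prior by a nonnegative affine function, so the posterior stays in the same class. Constants $c,C>0$ may change between lines. They depend only on $d,A,\gamma$ and, for polyhedral priors, on $n_F$.

**Quantile BR-MDP.** For a distribution $\mu$ on $\Theta$, let $\rho^\alpha_\mu(X):=\inf\{y:\mu\{X(\theta)\le y\}\ge\alpha\}$. Given measurable levels $\alpha(z)\in(0,1)$, define
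$$V^*_{\mu,\alpha}(s)=\max_{a}\Big\{r(s,a)+\gamma\,\rho_\mu^{\alpha(s,a)}\big(P_\theta V^*_{\mu,\alpha}(s,a)\big)\Big\}. \tag{3}$$
Fixing $a=\pi(s)$ defines $V^\pi_{\mu,\alpha}$. Both operators are monotone $\gamma$-contractions on bounded measurable functions. Their fixed points take values in $[0,H]$ and are nondecreasing in $\alpha$.

### 2.2 Geometry of Posterior Quantiles

By (2), each backup takes a quantile of a linear function of $\theta$. For $\epsilon\in(0,1)$, define
$$q(u):=\rho^{1-\epsilon}_\mu(u^\top\theta),\qquad D(\theta):=\sup_{\|u\|=1}\big(u^\top\theta-q(u)\big)_+ .$$
Thus $D(\theta)$ is the largest amount by which $\theta$ exceeds an upper quantile in any direction. On $\mathbb B$ it is at most $2$.

**Lemma 1 (Mass beyond the quantiles).** *Let $\mu$ be a probability measure on $\mathbb B$.*

*(i) For $0<h\le2$, we have $\mu\{D>h\}\le C\epsilon h^{-(d-1)/2}$.*

*(ii) If $\mu$ is log-concave, then $\mu\{D>0\}\le C\epsilon^{2/(d+1)}$.*

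*(iii) If $\mu$ is polyhedral, then $\mu\{D>0\}\le C\epsilon\ln^{5d}(e/\epsilon)$.*

The proof is in Appendix EC.1. The constant in (iii) does not depend on the number of affine factors, so the bound holds for every posterior after any amount of data.

### 2.3 Finite-Sample Optimism and Robustness

At a fixed pair $z$, the upper quantile is exceeded with probability at most $\epsilon$. However, the pairs visited by an optimal policy depend on $\theta$ through both the actions and the transitions. The next lemma shows that the second dependence costs only a polynomial factor.

**Lemma 2 (Change of measure).** *Run $P_\theta$ from a fixed state, producing pairs $z_1,\dots,z_n$. Suppose that the first $n-m$ actions follow a fixed policy and the last $m$ follow a policy that may depend on $\theta$. There is a probability measure $\nu$ such that, for every $\theta\in\Theta$, the law of $z_n$ is at most $e\,n^dA^m\nu$.*

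Together, the two lemmas replace the union bound.

**Proposition 1 (Optimism and robustness gaps).** *Let $\theta\sim\mu$, fix a policy $\pi$, and let $s_1,s_2,\dots$ be its trajectory under $P_\theta$ from a fixed state $s_1$.*

*(i) If $\alpha(\cdot)\ge1-\epsilon$, then for all $i\ge1$, with $\kappa$ given by (1) for the class of $\mu$,*
$$\mathbb E\big(V^*_\theta(s_i)-V^*_{\mu,\alpha}(s_i)\big)_+\le C\,i^d\,\epsilon^\kappa\ln^{5d}(e/\epsilon).$$

*(ii) If $\alpha(\cdot)\le\epsilon$, then for every $\mu$,*
$$\mathbb E\big(V^\pi_{\mu,\alpha}(s_1)-V^\pi_\theta(s_1)\big)_+\le e\,d!\,H^{d+2}\epsilon .$$

Both results are proved in Appendix EC.2. The two parts differ because robustness concerns a policy chosen without knowing $\theta$, whereas optimism competes with a policy chosen after seeing it.

## 3 Online RL via Quantile Scheduling

We use the pseudo-episodes of Xu et al. (2024), as AQ-BRMDP does. After each transition, a new pseudo-episode begins independently with probability $1-\gamma$. Pseudo-episode $k$ starts at time $t_k$, with $t_1=1$. Its length $L_k$ satisfies $\mathbb P(L_k\ge i)=\gamma^{i-1}$, and its $i$th state–action pair is $z_{k,i}=(s_{k,i},a_{k,i})$.

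At time $t_k$, the agent computes the posterior $\mu_k$ given the history $\mathcal F_{t_k}$. It chooses $\mathcal F_{t_k}$-measurable levels $\alpha_k(z)\in[\underline\alpha,1)$, where $\underline\alpha\in(0,1)$ is fixed. It then solves (3) for $V_k:=V^*_{\mu_k,\alpha_k}$ and follows the greedy policy $\pi_k$. As in the analysis of Song et al., quantiles and planning are exact.

**Definition 1 (Decay exponent).** A schedule has decay exponent $\beta\ge0$ if, for some $C_0\ge1$ and $\Lambda_k:=C_0\ln^{C_0}(ek)$,
$$k^{-\beta}/\Lambda_k\le1-\alpha_k(z)\le\Lambda_kk^{-\beta}\qquad\text{for all }k\text{ and }z.$$

For continuous states, Song et al. (Appendix EC.7.7) use
$$\alpha_k(z)=\mathrm{clip}\Big(1-\delta\,\frac{c_k(z)}{\bar c_k}\,\frac{\ln(2k)}{\sqrt k},\ \underline\alpha,\ 0.95\Big). \tag{4}$$
Here $1/c_k(z)$ is a positive constant plus the posterior standard deviation of a Bellman target, and $\bar c_k$ is an average of $c_k$. With values in $[0,H]$, the ratio $c_k/\bar c_k$ is bounded away from zero and infinity. Hence (4) has $\beta=0$ as written. Without the ceiling $0.95$, which their tabular schedule does not have, it has $\beta=1/2$.

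## 4 Regret Analysis

Let $k(t)$ be the pseudo-episode containing time $t$. The true and robust Bayesian regrets of Song et al. are
$$BR(T):=\mathbb E\sum_{t=1}^T\big(V^*_{\theta^c}-V^{\pi_{k(t)}}_{\theta^c}\big)(s_t),\qquad BR\text{-}R(T):=\mathbb E\sum_{t=1}^T\big(V^*_{\mu_{k(t)},\underline\alpha}-V^{\pi_{k(t)}}_{\mu_{k(t)},\underline\alpha}\big)(s_t).$$
The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln T$ and constants, both of which may also depend on $\beta,C_0,\underline\alpha$.

### 4.1 Upper Bounds

Proposition 1 controls $V^*_{\theta^c}-V_k$. The remaining error accumulates along the agent's own trajectory.

**Lemma 3 (Cumulative backup error).** *Run $T\ge2$ complete pseudo-episodes, and let $\eta\in(0,1/2]$. Let $U_k:\mathcal S\to[0,H]$ and $\alpha'_k(\cdot)\in[\eta,1-\eta]$ be $\mathcal F_{t_k}$-measurable. Put*
$$E_{k,i}:=\rho_{\mu_k}^{\alpha'_k(z_{k,i})}\big(P_\theta U_k(z_{k,i})\big)-P_{\theta^c}U_k(z_{k,i}).$$
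*Under every prior,* $\ \mathbb E\sum_{k\le T}\sum_{i\le L_k}i\,|E_{k,i}|\le C\sqrt T\ln^3(T/\eta)$.

**Theorem 1 (Upper bounds).** *For every model of Section 2 and every schedule with decay exponent $\beta$,*
$$BR(T)\le\widetilde O\big(\sqrt T+T^{1-\beta\kappa}\big),\qquad BR\text{-}R(T)\le\widetilde O(\sqrt T),$$
*where $\kappa$ is given by (1) for the class of the prior.*

The proofs are in Appendix EC.3.

### 4.2 Lower Bounds

The hard models are assembled from the following component.

**Example 1 (A tree with one safe leaf).** Take the complete $A$-ary tree of depth $m\ge1$. At an internal node, each action moves deterministically to the corresponding child. From a leaf, every action leads to one of two states, *win* or *lose*, and both return to the root. The reward is $1$ at *win* and $0$ elsewhere.

One leaf is *safe* and wins with a known probability $(1+\tau)/2$, where $\tau\in[0,1)$. Every other leaf $w$ is *risky* and wins with probability $(1+u_w^\top\theta)/2$, where $|u_w^\top\theta|\le1$ on $\Theta$.

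**Lemma 4 (Trap).** *Suppose that $1-\alpha_k(\cdot)\ge\epsilon$ for all $k\le T$. Suppose also that a pseudo-episode starts at the root at a time $t_0\le T/2$, with a posterior $\mu$ satisfying $\mu\{u_w^\top\theta\ge\tau\}<\epsilon$ for every risky leaf. Then the conditional expected true regret up to time $T$ is at least*
$$\frac{T\gamma^{m+1}}{4(m+2)}\;\mathbb E_\mu\Big(\max_wu_w^\top\theta-\tau\Big)_+ .$$

The hypothesis concerns each leaf separately, while the loss involves the maximum over leaves. Spreading the vectors $u_w$ over the sphere makes that maximum large.

**Theorem 2 (Lower bounds).** *Fix $d\ge2$, $A\ge2$, $\gamma\in(0,1)$, and one of the three classes of priors. There is one model, with countably many states and a prior in that class, that has the following property. For every $\epsilon\in(0,1)$, every $T\ge C\ln(e/\epsilon)$, and every schedule with $1-\alpha_k(\cdot)\ge\epsilon$ for $k\le T$,*
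$$BR(T)\ge\frac{c\sqrt T}{\ln^2T}+\frac{c\,T\epsilon^\kappa}{\ln^4(e/\epsilon)} .$$
*The prior is uniform on a cube if $\kappa=1$. Otherwise it is uniform on the ball for the log-concave class and on the sphere for the arbitrary class. On this model, every schedule with decay exponent $\beta$ satisfies*
$$BR(T)=\widetilde\Theta\big(T^{\max\{1/2,\;1-\beta\kappa\}}\big).$$

The proofs are in Appendix EC.4. Infinitely many states are used only so that one model works for all $T$. For the ball and the sphere, the term $T\epsilon^\kappa$ arises in a single finite communicating tree.

Theorem 2 shows that schedule (4) with its ceiling can have linear regret, even under a polyhedral prior. Without the ceiling, its exact worst-case exponents are as follows.

| Priors | Exponent of $T$ at $\beta=1/2$ | Value for $d=10$, $A=4$, $\gamma=0.8$ | Limit as $\gamma\to1$, for $d\ge3$ |
|---|---|---|---|
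| Polyhedral | $\frac12$ | $0.50$ | $\frac12$ |
| Log-concave | $\frac12+\frac{d-1}{d+1}\cdot\frac\sigma2$ | $0.75$ | $1-\frac{2}{d+1}$ |
| Arbitrary | $\frac12+\frac\sigma2$ | $0.81$ | $1-\frac1{d-1}$ |

The last two exponents exceed $1/2$ exactly when $\gamma A^{(d-3)/(d-1)}>1$. This never happens for $d\le3$. It already happens with four parameters, two actions, and $\gamma=0.8$. In the tabular bound the discount factor affects only the coefficient of $\sqrt T$, whereas here it changes the exponent.

The loss is caused by the schedule, since any $\beta\ge1/(2\kappa)$ gives $\widetilde O(\sqrt T)$ regret on the same models. For $d\ge3$ and $\gamma\to1$, this threshold tends to $(d+1)/8$ for log-concave priors and to $(d-1)/4$ for arbitrary priors. The required tail probabilities are therefore $k^{-\Omega(d)}$, and plain Monte Carlo needs $k^{\Omega(d)}$ draws to resolve them.

## 5 Conclusions

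We determined the Bayesian regret exponent of quantile scheduling in linear mixture MDPs. The $\sqrt T$ robust-regret rate of Song et al. extends to general state spaces under every prior. Their true-regret rate extends under polyhedral priors. For log-concave or arbitrary priors, it extends if and only if $\gamma A^{(d-3)/(d-1)}\le1$.

Some questions are not settled here. We have not optimized the constants or logarithmic factors, which grow at least exponentially with $d$. We do not treat kernels that are nonlinear in the parameter, such as the step-length component of the continuous FrozenLake experiment of Song et al. We also do not treat quantiles estimated from few samples, where sampling noise is an additional source of exploration.

# Appendix: Proofs

## EC.1 Proof of Lemma 1

Write $|K|$ for volume. By the definition of the quantile, $q(u)$ is the least $b$ with $\mu\{y:u^\top y>b\}\le\epsilon$. Hence $\{D>0\}$ equals $W(\mu,\epsilon)$, the union of all open half-spaces of mass at most $\epsilon$. The mass of this set is invariant under affine changes of coordinates.

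### EC.1.1 Arbitrary Measures

Suppose $p:=\mu\{D>h\}>0$. The set $\{D>h\}$ is a union of open half-spaces, and hence of countably many of them. We can therefore measurably assign to each of its points $\theta$ a unit vector $u$ with $u^\top\theta-h>q(u)$. The cap $\{y:u^\top y\ge u^\top\theta-h\}$ then has mass at most $\epsilon$.

Draw $\lfloor p/(2\epsilon)\rfloor+1$ independent points from $\mu(\cdot\mid D>h)$. For each point, the probability that its cap contains another sampled point is at most $1/2$. Some outcome therefore contains $M\ge p/(4\epsilon)$ points $\theta_1,\dots,\theta_M$, with directions $u_1,\dots,u_M$, such that
$$u_i^\top(\theta_i-\theta_j)>h\qquad(i\ne j).$$
Put $y_i:=\theta_i+u_i$ and $K:=\mathrm{conv}\{\theta_1,\dots,\theta_M\}+\mathbb B\subset2\mathbb B$. The point $y_i$ maximizes $u_i^\top y$ over $K$, so it lies on $\partial K$. Moreover,
$$\|y_i-y_j\|^2\ge4(u_i-u_j)^\top(\theta_i-\theta_j)>8h .$$
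The balls of radius $\varrho:=\sqrt{h/2}\le1$ around the $y_i$ are thus disjoint.

Since $K\supset\theta_1+\mathbb B$, the gauge of $K$ centered at $\theta_1$ is $1$-Lipschitz. All these balls therefore lie in the shell where the gauge is between $1-\varrho$ and $1+\varrho$. Comparing volumes,
$$M\varrho^d|\mathbb B|\le\big((1+\varrho)^d-(1-\varrho)^d\big)|K|\le d\,4^d\varrho\,|\mathbb B| .$$
Hence $p\le4\epsilon M\le d\,4^{d+1}\epsilon\,(2/h)^{(d-1)/2}$. ∎

### EC.1.2 Log-Concave Measures

Let $b:=2/(d+1)<1$. First let $\mu$ be uniform on a convex body $K$, placed so that $d^{-1}\mathbb B\subset K\subset\mathbb B$. We claim that $\mu(W(\mu,\epsilon))\le C\epsilon^b$ for all $\epsilon>0$. We may assume $\epsilon<(4d)^{-d}$.

Each set $K\cap\{u^\top y>1/(2d)\}$ contains an open ball of radius $1/(4d)$, so $q(u)\ge1/(2d)$. Consequently $D(\theta)>0$ implies $D((1+2dh)\theta)>h$. Splitting according to whether $(1+2dh)\theta\in K$ and applying part (i),
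$$\mu\{D>0\}\le1-(1+2dh)^{-d}+\mu\{D>h\}\le2d^2h+C\epsilon h^{-(d-1)/2}.$$
Taking $h=\epsilon^b$ proves the claim.

Now let $\mu$ have an upper semicontinuous log-concave density $f$, with maximum $f_*$ at $\theta_*$. For $t>0$, let $K_t:=\{f\ge f_*e^{-t}\}$, let $\upsilon_t$ be the uniform law on $K_t$, and put $w_t:=f_*e^{-t}|K_t|\le1$. Then
$$\mu=\int_0^\infty w_t\upsilon_t\,dt,\qquad \mu\ge w_t\upsilon_t .$$
The second relation gives $W(\mu,\epsilon)\subset W(\upsilon_t,\epsilon/w_t)$. Therefore
$$\mu(W(\mu,\epsilon))\le C\epsilon^b\int_0^\infty w_t^{1-b}\,dt .$$
For $t\ge1$, log-concavity gives $\theta_*+(K_t-\theta_*)/t\subset K_1$, so $w_t\le e^{1-t}t^d$. The integral is thus bounded in terms of $d$. ∎

### EC.1.3 Polyhedral Measures

**Step 1: Normalization.** Write the density on $\Theta$ as $f=Z^{-1}\prod_{j\in I}l_j$. Write $\Theta=\{l_j\ge0,\ j\in F\}$, where $F$ indexes the $n_F$ facets and is disjoint from $I$. Put $J:=I\cup F$.

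The product $\prod_{j\in J}l_j$ is positive inside $\Theta$ and vanishes on its boundary. Move a maximizer to the origin, and rescale the factors and $Z$ so that $l_j(\theta)=1+v_j^\top\theta$. The first-order condition and a linear change of coordinates give
$$\sum_{j\in J}v_j=0,\qquad\sum_{j\in J}v_jv_j^\top=I_d . \tag{EC.1}$$
The change of coordinates exists because the facet normals span $\mathbb R^d$. In the new coordinates, $\|v_j\|\le1$, $\sum_j\|v_j\|^2=d$, and $\mathbb B\subset\Theta$.

**Step 2: A density bound.** Put $x_j:=v_j^\top\theta$ and $g(x):=x-\ln(1+x)$. By (EC.1),
$$\ln\prod_{j\in I}l_j=-\sum_{j\in I}g(x_j)-\sum_{j\in F}x_j .$$
Since $g(x)\le x^2$ for $|x|\le1/2$, this expression is at least $-1/4-n_F/2$ on $\frac12\mathbb B$. Thus $Z\ge c$.

Let $\psi(x):=x^2/\max\{1,|x|\}$. For $x>-1$ we have $g(x)\ge\psi(x)/4$ and $x\ge\psi(x)/4-2$. Since $|x_j|\le\|\theta\|$ and $\sum_Jx_j^2=\|\theta\|^2$, we also have $\sum_J\psi(x_j)\ge\|\theta\|-1$. It follows that
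$$f(\theta)\le Ce^{-\|\theta\|/4}. \tag{EC.2}$$

**Step 3: A partition into few cells.** Choose $R=C\ln(e/\epsilon)\ge1$ with $\mu\{\|\theta\|>R\}\le\epsilon$. Call $j\in J$ *steep* if $\|v_j\|>1/(6R)$. There are at most $36dR^2$ steep indices. For each of them, the slab $\{0\le l_j<\epsilon\}$ has width at most $6R\epsilon$, and so has mass at most $CR\epsilon$ by (EC.2). Hence
$$\Omega:=\{\theta\in\Theta:\ \|\theta\|\le R,\ l_j(\theta)\ge\epsilon\text{ for all steep }j\}$$
satisfies $\mu(\Omega^c)\le CR^3\epsilon$.

Let $\iota:=1/(4R^2)$. Cut $\Omega$ by the coordinate grid of mesh $\iota$ and by the hyperplanes $\{l_j=\epsilon(1+\iota)^m\}$, for steep $j$ and integers $m\ge0$. Since $l_j\le1+R$ on $\Omega$, at most $CR^5$ of these hyperplanes meet $\Omega$. Up to a null set, they divide it into at most $CR^{5d}$ cells.

**Step 4: Reflection within a cell.** Let $\theta$ and $y$ lie in the same cell, and put $y':=2\theta-y\in3R\,\mathbb B$. We show that $f(y')\ge cf(y)$.

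For steep $j$, we have $l_j(\theta)\ge(1-\iota)l_j(y)$, so $l_j(y')\ge(1-2\iota)l_j(y)>0$. Every other $l_j$ is at least $1/2$ on $3R\,\mathbb B$. Thus $y'\in\Theta$, and the product of the steep factors of $f$ at $y'$ is at least $(1-2\iota)^{36dR^2}\ge e^{-36d}$ times its value at $y$.

Let $I_0$ be the set of non-steep indices in $I$. At any $x\in3R\,\mathbb B$,
$$\nabla\sum_{j\in I_0}\ln l_j(x)=\sum_{j\in I_0}v_j-\Big(\sum_{j\in I_0}\frac{v_jv_j^\top}{l_j(x)}\Big)x .$$
By (EC.1), the first term has norm at most $|J\setminus I_0|\le n_F+36dR^2$, and the second has norm at most $6R$. Since $\|y'-y\|\le2\sqrt d\,\iota$, the sum of logarithms changes by at most $C$ between $y$ and $y'$. This proves $f(y')\ge cf(y)$.

Finally, suppose a cell $Q$ contains a point $\theta$ of an open half-space $G$ with $\mu(G)\le\epsilon$. For each $y\in Q$, either $y$ or $2\theta-y$ lies in $G$. Reflection preserves volume, so $\mu(Q)\le(1+c^{-1})\epsilon$. Summing over cells and adding $\mu(\Omega^c)$ gives $\mu(W(\mu,\epsilon))\le CR^{5d}\epsilon$. ∎

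## EC.2 Proofs of the Finite-Sample Bounds

### EC.2.1 Proof of Lemma 2

For a fixed path, let $\mathcal L(\theta):=\prod_{j<n}p_\theta(s_{j+1}\mid z_j)$, and let $\bar{\mathcal L}$ be its uniform average over $\Theta$. Each factor is affine and nonnegative on $\Theta$. Therefore, on the set $(1-\frac1n)\theta+\frac1n\Theta$, the function $\mathcal L$ is at least $(1-\frac1n)^{n-1}\mathcal L(\theta)\ge\mathcal L(\theta)/e$. This set has relative volume $n^{-d}$, so
$$\mathcal L(\theta)\le e\,n^d\bar{\mathcal L}.$$

Generate a comparison path by drawing a parameter uniformly from $\Theta$, following the fixed policy for $n-m$ actions, and choosing the last $m$ actions uniformly. Take path densities with respect to the reference kernel and counting measure on actions. On paths consistent with the fixed policy in the first $n-m$ actions, the comparison density is $A^{-m}\bar{\mathcal L}$ and the density under $\theta$ is at most $\mathcal L(\theta)$. On all other paths both vanish. Let $\nu$ be the law of $z_n$ on the comparison path. ∎

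### EC.2.2 Proof of Proposition 1

*Part (i).* Let $V:=V^*_{\mu,\alpha}$ and
$$\xi_\theta(z):=\big(P_\theta V(z)-\rho^{1-\epsilon}_\mu(P_{\cdot}V(z))\big)_+ .$$
By (2), $\xi_\theta(z)\le dH\,D(\theta)$. For each fixed $z$, we also have $\mu\{\xi_\theta(z)>0\}\le\epsilon$.

For $z=(s,\pi_\theta^*(s))$, the Bellman equations give
$$(V^*_\theta-V)(s)\le\gamma\xi_\theta(z)+\gamma P_\theta(V^*_\theta-V)(z).$$
Switch to $\pi^*_\theta$ from $s_i$ onward and iterate this inequality. The resulting series is nonnegative, so
$$\mathbb E\big(V^*_\theta(s_i)-V(s_i)\big)_+\le\sum_{m\ge0}\gamma^{m+1}\,\mathbb E\,\xi_\theta(z_{i+m}). \tag{EC.3}$$
If $\mu$ is polyhedral, the right-hand side is at most $2dH^2\mu\{D>0\}$, and Lemma 1(iii) finishes the proof.

For the other two classes, put $N:=\epsilon^{-\chi}$. Then $\mu\{D>0\}\le C\epsilon N$. This is trivial for $\chi=1$ and is Lemma 1(ii) in the log-concave case. Up to step $i+m$, only $m+1$ actions follow $\pi^*_\theta$. Lemma 2 and Fubini's theorem therefore give
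$$\mathbb P\big(\xi_\theta(z_{i+m})>0\big)\le e(i+m)^dA^{m+1}\int\mu\{\xi_\theta(z)>0\}\,\nu(dz)\le e(i+m)^dA^{m+1}\epsilon .$$
Combining these two bounds with Lemma 1(i), for $0<h\le2$,
$$\mathbb P\big(\xi_\theta(z_{i+m})>dHh\big)\le C(i+m)^d\,\epsilon\,\min\{A^m,\ N,\ h^{-1/\omega}\}.$$
For $M\ge1$, splitting the integral at $h=M^{-\omega}$ shows that
$$\int_0^2\min\{M,h^{-1/\omega}\}\,dh\le CM^{(1-\omega)_+}\ln(eM).$$
Hence
$$\mathbb E\,\xi_\theta(z_{i+m})\le C(i+m)^d\,\epsilon\,\min\{A^m,N\}^{(1-\omega)_+}\ln(eN).$$
Let $m_0:=\log_AN$. Since $\gamma=A^{-\lambda}$ and $(1-\omega)_+-\lambda\le\sigma$,
$$\gamma^m\min\{A^m,N\}^{(1-\omega)_+}\le N^\sigma\gamma^{(m-m_0)_+}.$$
Also $\sum_m(i+m)^d\gamma^{(m-m_0)_+}\le Ci^d(1+m_0)^{d+1}$. Thus (EC.3) is at most $Ci^d\epsilon N^\sigma\ln^{d+2}(e/\epsilon)$, and $\epsilon N^\sigma=\epsilon^\kappa$.

*Part (ii).* Let $V:=V^\pi_{\mu,\alpha}$ and
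$$\xi'_\theta(z):=\big(\rho_\mu^{\alpha(z)}(P_\cdot V(z))-P_\theta V(z)\big)_+\le H .$$
Then $\mu\{\xi'_\theta(z)>0\}\le\epsilon$ for every $z$. Iterate the Bellman equations under $\pi$ and apply Lemma 2 with $m=0$:
$$\mathbb E\big(V(s_1)-V^\pi_\theta(s_1)\big)_+\le\sum_{n\ge1}\gamma^n\,\mathbb E\,\xi'_\theta(z_n)\le eH\epsilon\sum_{n\ge1}n^d\gamma^n\le e\,d!\,H^{d+2}\epsilon .\qquad∎$$

## EC.3 Proofs of the Regret Upper Bounds

### EC.3.1 Proof of Lemma 3

We use the following case of Theorem 2 of Abbasi-Yadkori et al. (2011). Let $y_t=x_t^\top\theta^c+\varepsilon_t$, where $x_t$ is predictable, $\|x_t\|\le1$, $\|\theta^c\|\le1$, and $\varepsilon_t$ is conditionally centered and $1$-sub-Gaussian. Put $\Sigma_t:=I_d+\sum_{j<t}x_jx_j^\top$ and $\hat\theta_t:=\Sigma_t^{-1}\sum_{j<t}x_jy_j$. Then, with probability at least $1-\zeta$,
$$\|\hat\theta_t-\theta^c\|_{\Sigma_t}\le b_t:=1+\sqrt{d\ln(t/\zeta)}\qquad\text{for all }t\ge1 .$$

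For $t$ in pseudo-episode $k$, take
$$x_t:=x_{U_k}(z_t),\qquad y_t:=\frac{U_k(s_{t+1})-P_0U_k(z_t)}{dH}.$$
Conditionally on $\theta^c$, the hypotheses hold by (2) and Hoeffding's lemma. Set $\zeta:=\eta/T^3$ and $\mathcal C_k:=\{\theta:\|\theta-\hat\theta_{t_k}\|_{\Sigma_{t_k}}\le b_{t_k}\}$. This set is $\mathcal F_{t_k}$-measurable, so
$$\mathbb E\,\mu_k(\mathcal C_k^c)=\mathbb P(\theta^c\notin\mathcal C_k)\le\zeta .$$

Let $\ell:=\lceil3H\ln T\rceil$. Let $\mathcal G$ be the event that $\theta^c\in\mathcal C_k$, $\mu_k(\mathcal C_k^c)<\eta$, and $L_k\le\ell$ for all $k\le T$. By Markov's inequality,
$$\mathbb P(\mathcal G^c)\le\zeta+T\zeta/\eta+T\gamma^\ell\le3T^{-2}.$$
The sum in the lemma is at most $H\sum_{k\le T}L_k^2$, whose $L^2$ norm is at most $CT$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C$.

On $\mathcal G$, any posterior quantile of a linear function at a level in $[\eta,1-\eta]$ lies between the minimum and maximum of that function on $\mathcal C_k$. So does its value at $\theta^c$. Therefore
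$$|E_{k,i}|\le2dH\,b_{T\ell}\,w_k,\qquad w_k:=\max_{t_k\le t<t_{k+1}}\|x_t\|_{\Sigma_{t_k}^{-1}}\le1 .$$
Since $\det\Sigma_{t_{k+1}}\ge(1+w_k^2)\det\Sigma_{t_k}$, we have
$$\sum_{k\le T}w_k^2\le2\ln\det\Sigma_{t_{T+1}}\le2d\ln(1+T\ell).$$
On $\mathcal G$, the sum in the lemma is thus at most $2dH\ell^2b_{T\ell}\sqrt{2dT\ln(1+T\ell)}\le C\sqrt T\ln^3(T/\eta)$. ∎

### EC.3.2 Proof of Theorem 1

All regret summands are nonnegative, so we may extend both sums to $T$ complete pseudo-episodes. Put $\eta:=\min\{\underline\alpha,\frac12,T^{-\beta}/\Lambda_T\}$. Then $\underline\alpha$ and all $\alpha_k$ with $k\le T$ lie in $[\eta,1-\eta]$.

Let $\alpha'_k$ be either $\alpha_k$ or $\underline\alpha$, and let $U_k:=V^{\pi_k}_{\mu_k,\alpha'_k}$. We use the decomposition in Lemma 2 of Song et al., which we rederive. Condition on $(\mathcal F_{t_k},\theta^c)$ and continue the trajectory indefinitely under $\pi_k$. This trajectory is independent of $L_k$. The Bellman equations give
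$$\mathbb E(U_k-V^{\pi_k}_{\theta^c})(s_{k,i})=\sum_{m\ge0}\gamma^{m+1}\,\mathbb E\,E_{k,i+m}.$$
Multiplying by $\mathbb P(L_k\ge i)=\gamma^{i-1}$ and summing over $i$,
$$\mathbb E\sum_{i\le L_k}(U_k-V^{\pi_k}_{\theta^c})(s_{k,i})=\sum_{j\ge1}j\gamma^j\,\mathbb E\,E_{k,j}=\gamma\,\mathbb E\sum_{j\le L_k}jE_{k,j}.$$
Lemma 3 now yields, for both choices of $\alpha'_k$,
$$\Big|\mathbb E\sum_{k\le T}\sum_{i\le L_k}\big(V^{\pi_k}_{\mu_k,\alpha'_k}-V^{\pi_k}_{\theta^c}\big)(s_{k,i})\Big|\le\widetilde O(\sqrt T). \tag{EC.4}$$

For the robust regret, monotonicity gives $V^*_{\mu_k,\underline\alpha}\le V_k=V^{\pi_k}_{\mu_k,\alpha_k}$. The two instances of (EC.4) then give $BR\text{-}R(T)\le\widetilde O(\sqrt T)$.

For the true regret, write
$$V^*_{\theta^c}-V^{\pi_k}_{\theta^c}=(V^*_{\theta^c}-V_k)+(V_k-V^{\pi_k}_{\theta^c}).$$
The second term is covered by (EC.4). For the first, apply Proposition 1(i) conditionally on $\mathcal F_{t_k}$, with $\mu=\mu_k$, $\pi=\pi_k$, and $\epsilon_k:=\min\{\Lambda_kk^{-\beta},1-\underline\alpha\}$. Its total contribution is at most
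$$C\sum_{k\le T}\sum_{i\ge1}\gamma^{i-1}i^d\epsilon_k^\kappa\ln^{5d}(e/\epsilon_k)=\widetilde O\big(1+T^{1-\beta\kappa}\big).\qquad∎$$

## EC.4 Proofs of the Regret Lower Bounds

### EC.4.1 Proof of Lemma 4

Let $o$ be the root, and consider a pseudo-episode $k\le T$ with posterior $\mu$. We have $V_k(\text{win})=1+\gamma V_k(o)$ and $V_k(\text{lose})=\gamma V_k(o)$. A risky leaf therefore has value
$$V_k(w)=\gamma^2V_k(o)+\frac\gamma2\Big(1+\max_a\rho_\mu^{\alpha_k(w,a)}(u_w^\top\theta)\Big).$$
The safe leaf has the same expression with $\tau$ in place of the quantile.

Since $\mu\{u_w^\top\theta<\tau\}>1-\epsilon\ge\alpha_k(w,a)$, each of these quantiles is strictly below $\tau$. At every ancestor of the safe leaf, the unique greedy action therefore leads toward it. No transition on this route depends on $\theta$. By induction, the posterior stays equal to $\mu$, and the agent stays on the safe route through time $T$.

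A policy whose leaf wins with probability $p$ has value $\gamma^{m+1}p/(1-\gamma^{m+2})$ at the root. Each visit to the root thus incurs regret at least $\frac12\gamma^{m+1}(\max_wu_w^\top\theta^c-\tau)_+$. There are at least $T/(2(m+2))$ such visits. ∎

### EC.4.2 Proof of Theorem 2

The model has an initial state and two sequences of closed components, called *trap* and *testing* components. From the initial state, every action leads to the entrance of a random component. Each component with index $j$ has a known probability of at least $c/j^2$, so this transition leaves the prior unchanged. Regret summands are nonnegative, so we may restrict attention to any one component. It suffices to prove the two terms of the bound separately.

**Trap components when $\kappa<1$.** Here $\sigma=1-\omega-\lambda>0$ and $\chi>0$. Let $\Theta=\mathbb B$, and let the prior $\mu$ be uniform on the ball or the sphere, according to the class.

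For every $M\ge1$, the unit sphere has a $CM^{-1/(d-1)}$-net of $M$ points. Hence there is a constant $C_1$ such that, with $h_m:=C_1A^{-\omega m}$, we can choose $A^m-1$ unit vectors satisfying
$$\max_wu_w^\top\theta\ge(1-h_m)\|\theta\|\qquad\text{for all }\theta .$$
Let $m_*\ge1$ be the first integer with $h_{m_*}\le1/6$. For $m\ge m_*$, trap component $m$ is the tree of Example 1 with depth $m$, these vectors, and $\tau=1-3h_m$.

A cap of height $3h_m$ has mass at most $Ch_m^{(d-1)/2}$ on the sphere and at most $Ch_m^{(d+1)/2}$ in the ball. In both cases,
$$\mu\{u_w^\top\theta\ge\tau\}\le C_2A^{-m/\chi}.$$

If $\|\theta\|\ge1-h_m$, then $\max_wu_w^\top\theta-\tau\ge h_m$. This event has probability $1$ on the sphere and at least $h_m$ in the ball. The quantity $1/\chi-1$ equals $0$ for the sphere and $\omega$ for the ball. In both cases, therefore,
$$\gamma^m\,\mathbb E_\mu\Big(\max_wu_w^\top\theta-\tau\Big)_+\ge cA^{-m(\lambda+\omega+1/\chi-1)}=c\,\big(A^{-m/\chi}\big)^\kappa .$$

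Take the least $m\ge m_*$ with $C_2A^{-m/\chi}<\epsilon$. Then $A^{-m/\chi}\ge c\epsilon$ and $m\le C\ln(e/\epsilon)$. With probability at least $c(1-\gamma)/m^2$, the agent enters this component and starts a pseudo-episode there at time $2$. Lemma 4 gives
$$BR(T)\ge cT\epsilon^\kappa/\ln^3(e/\epsilon).$$

**Trap components when $\kappa=1$.** Let the prior be uniform on $\Theta=[-1,1]^d$. It belongs to all three classes. Let $e_1$ be the first coordinate vector and put $x:=(1+e_1^\top\theta)/2$, which is uniform on $[0,1]$.

Trap component $j\ge1$ begins with a corridor of $j$ zero-reward states. From each of them, every action advances with probability $1-x$ and otherwise leads to an absorbing zero-reward state. The corridor ends at the root of a tree with $m=1$, $\tau=0$, and $u_w=e_1$ for every risky leaf.

The agent passes the corridor with probability $1/(j+1)$. It then reaches the root at time $j+2$ with a posterior $\mu$ under which $x$ has density $(j+1)(1-x)^j$. Thus
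$$\mu\{e_1^\top\theta\ge0\}=2^{-j-1},\qquad\mathbb E_\mu(e_1^\top\theta)_+=\frac{2^{-j-1}}{j+2}.$$
Take the least $j\ge1$ with $2^{-j-1}<\epsilon$. The condition $T\ge C\ln(e/\epsilon)$ ensures that $j+2\le T/2$. A pseudo-episode starts on arrival at the root with probability $1-\gamma$, independently of everything else. Lemma 4 gives
$$BR(T)\ge cT2^{-j}/j^4\ge cT\epsilon/\ln^4(e/\epsilon).$$

**Testing components.** This is the standard two-point argument. Testing component $j\ge1$ is the tree with $m=1$, $\tau=0$, and $u_w=2^{-j}e_1$. Take the least $j$ with $4^j\ge8T$, and condition on entering this component.

All three priors are invariant under $\theta\mapsto-\theta$. Each visit to a risky leaf contributes at most $4\cdot4^{-j}$ to the Kullback–Leibler divergence between the laws of the history under $\theta$ and $-\theta$. The total through time $T$ is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

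The root is visited every three steps. The safe leaf is optimal under one sign of $e_1^\top\theta$, and the risky leaves are optimal under the other. At each visit, the probabilities under $\theta$ and $-\theta$ that the current policy selects a suboptimal leaf therefore sum to at least $1/2$. Each such selection costs at least $\gamma^22^{-j-1}|e_1^\top\theta|$. Averaging over the prior gives
$$BR(T)\ge cT2^{-j}/j^2\ge c\sqrt T/\ln^2T .$$

Finally, a schedule with decay exponent $\beta$ satisfies the hypotheses for all large $T$ with $\epsilon=T^{-\beta}/\Lambda_T$. Together with Theorem 1, this gives $BR(T)=\widetilde\Theta\big(T^{\max\{1/2,\,1-\beta\kappa\}}\big)$. ∎
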